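\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathrm{Proj}_{[0,1]^n}}
\allowdisplaybreaks

\title{\LARGE \bf Submodular Minimisation with Gaussian Zeroth-Order Oracles:\\
A Proof Without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farzin, Pun, Braun, Summers and Shames showed that projected descent along
Gaussian finite differences of the Lov\'asz extension finds, in expectation, an
$\epsilon$-approximate minimiser of a submodular function. We give a short,
self-contained proof of this theorem, with the same hyperparameters and a
slightly smaller error bound. One inequality for the secant lines of a convex
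function replaces the theory of Gaussian smoothing, so the proof involves no
smoothed function, no derivative and no integration by parts. The argument also
gives their static and dynamic regret bounds when the cost changes little between
the evaluations of one iteration. An example shows that these online bounds fail
if the change is unrestricted.
\end{abstract}

\section{INTRODUCTION}

This paper is concerned with the problem
\begin{equation}\label{eq:problem}
  \min_{S\subseteq[n]} f(S),
\end{equation}
where $[n]=\{1,\dots,n\}$ and $f:2^{[n]}\to\R$ is a submodular function known
through its values. By the work of \cite{edmonds,lovasz}, \eqref{eq:problem} is
equivalent to minimising a convex function, the Lov\'asz extension $f^L$, on
$[0,1]^n$. The authors in \cite{farzin} apply the zeroth-order (ZO) method of
\cite{nesterov} to $f^L$ and round the iterates as in \cite{hazan}. Their main
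result \cite[Thm.~1]{farzin} bounds the expected optimality gap and gives
hyperparameters for which it is at most $\epsilon$.

The difficult step is to show that a random finite difference of a non-smooth
convex function $F$ makes progress on average. For this, \cite{farzin} relies on
the theory of the smoothed function $F_\mu(x)=E[F(x+\mu u)]$ in \cite{nesterov}.
One proves that $F_\mu$ is differentiable, identifies its gradient with the mean
of the oracle by differentiating a Gaussian integral, shows that $F_\mu$ is
convex, and returns to $F$ through upper and lower bounds on $F_\mu-F$. The
gradient identity can also be obtained through integration by parts
\cite{berthet} or, for spherical directions, from Stokes' theorem
\cite{flaxman}. All analyses of this method for non-smooth costs that we know of
use such an identity, as do the subsequent works \cite{minmax,bandit}.

In this work, we do without it. We draw one secant of $F$, through the query
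point and parallel to the line joining the iterate to the minimiser, and bound
its height next to the minimiser (Lemma~\ref{lm:secant}). The expectation of this
bound is the required progress estimate (Lemma~\ref{lm:oracle}). Of the Gaussian
law, we use only the independence of orthogonal components and the moments
$E[z]=0$, $E[z^2]=1$, $E[z^4]=3$. No result on submodular functions or ZO methods
is assumed.

The progress estimate itself is due to \cite{nesterov}; our contribution is its
proof. The telescoping of squared distances \cite{nesterov,zinkevich} and the
threshold rounding \cite{hazan} are standard and are shared with \cite{farzin}.
One case of Lemma~\ref{lm:secant} is the familiar fact that an extrapolated
secant lies below a convex function, which also underlies the surrogate losses
of bandit convex optimisation \cite[Ch.~12]{lattimore}.

\emph{Outline:} Section~\ref{sec:prem} sets up the extension and the oracle.
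Section~\ref{sec:main} proves the offline theorem and then its online
counterpart. Section~\ref{sec:exm} contains two examples on the precise form of
the statements in \cite{farzin}, and Section~\ref{sec:conc} concludes. The whole
proof of the main theorem consists of Lemmas~\ref{lm:lovasz}--\ref{lm:oracle} and
the argument below Theorem~\ref{th:off}.

\emph{Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
Euclidean inner product and norm, $x(i)$ for the $i$th component of $x$, and
$\chi_S\in\{0,1\}^n$ for the indicator vector of $S\subseteq[n]$. The map $\Proj$
clips each component to $[0,1]$, so it does not increase the distance to any
point of $[0,1]^n$. We call $F:\R^n\to\R$ $L_0$-Lipschitz, with $L_0>0$, if
$|F(x)-F(y)|\le L_0\|x-y\|$ for all $x,y$.

\section{Preliminaries}\label{sec:prem}
This section defines the objects used by the algorithm and proves the two
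classical facts about $f^L$ that we need.

\subsection{Submodular Functions and the Lov\'asz Extension}

\begin{definition}[Submodular Function]
We call $f:2^{[n]}\to\R$ \emph{submodular} if
$f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ whenever $S,T\subseteq[n]$.
\end{definition}

\begin{definition}[Lov\'asz Extension \cite{lovasz,bach}]
Given an ordering $\pi=(j_1,\dots,j_n)$ of $[n]$, put $A_k=\{j_1,\dots,j_k\}$,
$A_0=\emptyset$, and
\[
  \ell_\pi(x)=f(\emptyset)+\sum_{k=1}^n x(j_k)\,[f(A_k)-f(A_{k-1})].
\]
For $x\in\R^n$, set $f^L(x)=\ell_\pi(x)$, where $\pi$ sorts $x$, i.e.,
$x(j_1)\ge\dots\ge x(j_n)$.
\end{definition}

\begin{lemma}[\cite{edmonds,lovasz}]\label{lm:lovasz}
Let $f$ be submodular. Then (i) $f^L$ is convex and Lipschitz on $\R^n$, and
(ii) for $x\in[0,1]^n$ and $\tau$ uniform on $[0,1]$,
\[
  f^L(x)=E[f(S_\tau)],\qquad S_\tau=\{i:x(i)>\tau\}.
\]
In particular, $f^L(\chi_S)=f(S)$.
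\end{lemma}

\begin{proof}
(i) Let $i$ come immediately before $j$ in $\pi$, and let $A$ be the set of
elements before $i$. Swapping $i$ and $j$ adds to $\ell_\pi(x)$ the product of
$x(j)-x(i)$ and
\[
  f(A\cup\{i\})+f(A\cup\{j\})-f(A)-f(A\cup\{i,j\})\ge0 .
\]
Hence the order of ties is irrelevant, and sorting by adjacent swaps never
decreases $\ell_\pi(x)$. Thus $f^L=\max_\pi\ell_\pi$ is a maximum of finitely
many affine functions.

(ii) If $\pi$ sorts $x$, then $S_\tau$ is one of the sets $A_k$, so
$f(S_\tau)=\ell_\pi(\chi_{S_\tau})$ by telescoping. Now use that $\ell_\pi$ is
affine and $E[\chi_{S_\tau}]=x$.
\end{proof}

\subsection{The Gaussian Random Oracle}
For $F:\R^n\to\R$ and $\mu>0$, the two-point oracle of \cite{nesterov} is
\begin{equation}\label{eq:oracle}
  g_\mu(x)=\frac{F(x+\mu u)-F(x)}{\mu}\,u,\qquad u\sim\mathcal N(0,I).
\end{equation}
For any unit vector $e$ we can write
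\begin{equation}\label{eq:split}
  u=w+ze,\qquad z=\langle u,e\rangle\sim\mathcal N(0,1),
\end{equation}
where $w$ is independent of $z$, $E[w]=0$ and $E[\|w\|^2]=n-1$.

\section{Main Results}\label{sec:main}
We begin with a deterministic bound on the height of a secant line. We then
apply it to the oracle, and use the outcome for the offline and online problems.

\begin{lemma}[Secant Inequality]\label{lm:secant}
Let $F:\R^n\to\R$ be convex and $L_0$-Lipschitz. Let $p,q,y\in\R^n$,
$\theta\in\R$ and $m=(1-\theta)p+\theta q$. Then
\begin{multline*}
  (1-\theta)F(p)+\theta F(q)-F(y)\\
  \le L_0\sqrt{\|m-y\|^2+\tfrac14\|p-q\|^2}.
\end{multline*}
\end{lemma}

\begin{proof}
If $\theta\notin[0,1]$, convexity gives $(1-\theta)F(p)+\theta F(q)\le F(m)$,
and $F(m)-F(y)\le L_0\|m-y\|$. If $\theta\in[0,1]$, the Lipschitz property and
the concavity of the square root bound the left-hand side by
\begin{multline*}
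  L_0\sqrt{(1-\theta)\|p-y\|^2+\theta\|q-y\|^2}\\
  =L_0\sqrt{\|m-y\|^2+\theta(1-\theta)\|p-q\|^2},
\end{multline*}
and $\theta(1-\theta)\le\frac14$.
\end{proof}

\begin{lemma}\label{lm:oracle}
Let $F:\R^n\to\R$ be convex and $L_0$-Lipschitz. For all $x,y\in\R^n$,
\begin{align}
  E[\langle g_\mu(x),x-y\rangle]&\ge F(x)-F(y)-\mu L_0\sqrt n,
  \label{eq:progress}\\
  E[\|g_\mu(x)\|^2]&\le L_0^2\,n(n+2).\label{eq:moment}
\end{align}
\end{lemma}

\begin{proof}
Write $x-y=re$ with $r\ge0$ and $\|e\|=1$, and split $u$ as in \eqref{eq:split}.
Almost surely $z\neq0$, and we apply Lemma~\ref{lm:secant} with
\[
  p=x+\mu w,\qquad q=x+\mu u,\qquad \theta=-\frac{r}{\mu z}.
\]
Here $q-p=\mu ze$ and $m=p-re=y+\mu w$. After multiplication by $z^2$, the lemma
reads
\begin{multline}\label{eq:pointwise}
  z^2\big(F(p)-F(y)\big)-\frac{rz}{\mu}\big(F(q)-F(p)\big)\\
  \le\mu L_0\,z^2\sqrt{\|w\|^2+z^2/4}.
\end{multline}
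Take the expectation of each of the three terms, recalling that $z$ is
independent of $p$. For the first, Jensen's inequality gives
\[
  E\big[z^2(F(p)-F(y))\big]=E[F(p)]-F(y)\ge F(x)-F(y).
\]
For the second, $E[zF(p)]=0=E[zF(x)]$ and $rz=\langle u,x-y\rangle$ give
\[
  E\Big[\frac{rz}{\mu}\big(F(q)-F(p)\big)\Big]=E[\langle g_\mu(x),x-y\rangle].
\]
For the third, the Cauchy--Schwarz inequality gives
\begin{align*}
  \Big(E\Big[z^2\sqrt{\|w\|^2+z^2/4}\Big]\Big)^2
  &\le E[z^2]\,E\big[z^2\|w\|^2+z^4/4\big]\\
  &=n-1+\tfrac34\le n .
\end{align*}
This proves \eqref{eq:progress}. Finally, $\|g_\mu(x)\|\le L_0\|u\|^2$ and
$E[\|u\|^4]=3n+n(n-1)$ give \eqref{eq:moment}.
\end{proof}

\subsection{Offline Problem}
Algorithm~\ref{alg} is the method of \cite{farzin}, with a constant step size
and with the rounding step included. The thresholds $\tau_k$ are uniform on
$[0,1]$ and independent of the Gaussian directions. They may be equal or drawn
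afresh.

\begin{algorithm}[htb]
\caption{ZO-GD \cite{farzin}}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0\in[0,1]^n$, $h>0$, $\mu>0$, integers $N\ge0$, $t\ge1$
\For{$k=0,\dots,N$}
\State $S_k=\{i\in[n]:x_k(i)>\tau_k\}$
\State Draw $t$ new independent directions from $\mathcal N(0,I)$
\State Let $g_k$ be the mean of their oracles \eqref{eq:oracle} at $x_k$,
with $F=f^L$
\State $x_{k+1}=\Proj(x_k-hg_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:off}
Let $f$ be submodular with minimiser $S^\ast$, let $f^L$ be $L_0$-Lipschitz with
minimiser $x^\ast$ on $[0,1]^n$, and let $r_0=\|x_0-x^\ast\|$. For any input,
Algorithm~\ref{alg} satisfies
\begin{multline}\label{eq:off}
  \frac1{N+1}\sum_{k=0}^N E[f^L(x_k)]-f^L(x^\ast)\\
  \le\frac{r_0^2}{2h(N+1)}+\mu L_0\sqrt n+\frac h2L_0^2\,n(n+2).
\end{multline}
If, in addition, $\epsilon>0$, $\mu\le\epsilon/(2L_0\sqrt n)$ and
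\[
  h=\frac{r_0}{\sqrt{N+1}\,L_0(n+4)},\quad
  N+1\ge\frac{4r_0^2L_0^2(n+4)^2}{\epsilon^2},
\]
then
\begin{align}
  E\Big[\min_{0\le k\le N}f^L(x_k)\Big]-f^L(x^\ast)&\le\epsilon,\label{eq:bestx}\\
  E\Big[\min_{0\le k\le N}f(S_k)\Big]-f(S^\ast)&\le\epsilon.\label{eq:bestS}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:lovasz}(i), Lemma~\ref{lm:oracle} applies to $f^L$. Given
$x_k$, the mean $g_k$ inherits \eqref{eq:progress} by linearity and
\eqref{eq:moment} by the convexity of $\|\cdot\|^2$. For $y\in[0,1]^n$,
\[
  \|x_{k+1}-y\|^2\le\|x_k-y\|^2-2h\langle g_k,x_k-y\rangle+h^2\|g_k\|^2 ,
\]
and taking expectations gives
\begin{multline}\label{eq:step}
  E[f^L(x_k)]-f^L(y)\le\frac{E[\|x_k-y\|^2-\|x_{k+1}-y\|^2]}{2h}\\
  +\mu L_0\sqrt n+\frac h2L_0^2\,n(n+2).
\end{multline}
Averaging over $k$ with $y=x^\ast$ proves \eqref{eq:off}.

For the stated hyperparameters, the three terms on the right of \eqref{eq:off}
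are at most $\epsilon/4$, $\epsilon/2$ and $\epsilon/4$. (If $r_0=0$, then $h=0$,
every iterate is $x^\ast$, and the left-hand side is zero.) A minimum is at most
an average, which gives \eqref{eq:bestx}. It also gives \eqref{eq:bestS}, since
$E[f(S_k)]=E[f^L(x_k)]$ and $f^L(x^\ast)\le f^L(\chi_{S^\ast})=f(S^\ast)$ by
Lemma~\ref{lm:lovasz}(ii).
\end{proof}

As $r_0^2\le n$, the right-hand side of \eqref{eq:off} is at most
\begin{equation}\label{eq:theirs}
  \frac{n}{2h(N+1)}+\mu L_0\sqrt n+\frac h2L_0^2(n+4)^2,
\end{equation}
which is the bound derived in the proof of \cite[Thm.~1]{farzin}. Hence
Theorem~\ref{th:off} contains all three conclusions of that theorem. The
statement in \cite{farzin} displays the product of the last two terms of
\eqref{eq:theirs} in place of their sum. This is a misprint; see
Section~\ref{sec:product}.

\begin{remark}\label{rem:batch}
The pseudocode in \cite{farzin} adds $t+1$ oracles and divides by $t$, whereas
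its text describes the mean of $t$ oracles. Both readings are covered. For every
unit vector $e$, with $p,q$ as in Lemma~\ref{lm:oracle},
$\langle E[g_\mu(x)],e\rangle=E[z(F(q)-F(p))]/\mu\le L_0$, so
$\|E[g_\mu(x)]\|\le L_0$. Put $c=1+1/t$. Under the literal reading, and given
$x_k$, the mean of $g_k$ is multiplied by $c$, while
\begin{align*}
  E[\|g_k\|^2]&=c\big(\tfrac1tE[\|g_\mu(x_k)\|^2]+\|E[g_\mu(x_k)]\|^2\big)\\
  &\le cL_0^2(n+1)^2 .
\end{align*}
Dividing by $2ch$ instead of $2h$ to obtain \eqref{eq:step} gives
\eqref{eq:off} with $(n+1)^2$ in place of $n(n+2)$. This still implies
\eqref{eq:bestx}, \eqref{eq:bestS} and the bound \eqref{eq:theirs}.
\end{remark}

\begin{remark}
The backward-difference oracle is \eqref{eq:oracle} with $-u$ in place of $u$,
and the central-difference oracle is the mean of the two. So
Lemma~\ref{lm:oracle} and Theorem~\ref{th:off} hold for both. They also hold for
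$u$ uniform on the sphere of radius $\sqrt n$, without recourse to Stokes'
theorem. Indeed, \eqref{eq:pointwise} holds for every $u$, and $E[z^2]=1$. The
symmetry $z\mapsto-z$ gives $E[zF(p)]=0$, the symmetry $w\mapsto-w$ and
convexity give $E[z^2F(p)]\ge F(x)$, and $\|w\|^2+z^2/4\le\|u\|^2=n$.
\end{remark}

\subsection{Online Problem}
Now the set $S_k$ is charged $f_k(S_k)$, where the submodular functions $f_k$ are
fixed in advance. In the model of \cite{farzin}, the cost may change to another
submodular function $f_{k^+}$ before the base point is evaluated, so
Algorithm~\ref{alg} is run with the oracle
\begin{equation}\label{eq:online}
  g_{\mu,k^+}(x)=\frac{f_k^L(x+\mu u)-f_{k^+}^L(x)}{\mu}\,u .
\end{equation}

\begin{definition}[Regret]
The regret against fixed points $y_0,\dots,y_N\in[0,1]^n$, and their path
length, are
\[
  R_N=\sum_{k=0}^N\big(f_k(S_k)-f_k^L(y_k)\big),\quad
  P_N=\sum_{k=1}^N\|y_k-y_{k-1}\|.
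\]
\end{definition}

The static regret is the case in which every $y_k$ is the indicator vector of one
minimiser of $\sum_kf_k$, so that $P_N=0$. The dynamic regret is the case in
which $y_k$ minimises $f_k^L$.

\begin{theorem}\label{th:on}
Let each $f_k^L$ be $L_0$-Lipschitz, and let
\[
  h=\frac{(n+3\sqrt nP_N)^{1/2}}{\sqrt{N+1}\,L_0(n+4)},\qquad
  \mu\le\frac1{L_0\sqrt{n(N+1)}} .
\]
Suppose that $|f_k(S)-f_{k^+}(S)|\le3\mu L_0/\sqrt n$ for all $k$ and $S$, as is
the case when $f_{k^+}=f_k$. Then
\[
  E[R_N]\le\sqrt{N+1}\,\Big(1+(n+4)L_0(n+3\sqrt nP_N)^{1/2}\Big).
\]
\end{theorem}

\begin{proof}
At $x\in[0,1]^n$, \eqref{eq:online} is the oracle \eqref{eq:oracle} for $f_k^L$
plus $bu$, where $b=(f_k^L(x)-f_{k^+}^L(x))/\mu$. By Lemma~\ref{lm:lovasz}(ii),
$|b|\le3L_0/\sqrt n$. The extra term has mean zero, so \eqref{eq:progress} is
unchanged. By Minkowski's inequality and \eqref{eq:moment}, the second moment is
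at most $(L_0(n+1)+3L_0)^2$. Thus \eqref{eq:step} holds for $f_k^L$ and $y=y_k$,
with $(n+4)^2$ in place of $n(n+2)$. Since the cube has diameter $\sqrt n$,
\[
  \|x_k-y_k\|^2-\|x_k-y_{k-1}\|^2\le2\sqrt n\,\|y_k-y_{k-1}\| .
\]
Summing over $k$ and using Lemma~\ref{lm:lovasz}(ii), we get
\begin{multline*}
  E[R_N]\le\frac{n+2\sqrt nP_N}{2h}\\
  +(N+1)\Big(\mu L_0\sqrt n+\frac h2L_0^2(n+4)^2\Big).
\end{multline*}
It remains to substitute $h$ and $\mu$.
\end{proof}

Theorem~\ref{th:on} gives the explicit bounds of \cite[Thms.~2 and~3]{farzin}.
Those theorems place no restriction on $f_k-f_{k^+}$, but
Section~\ref{sec:drift} shows that one is needed. The effect of this difference
on the second moment is accounted for, in related settings, in
\cite{maass,bandit}.

\section{Illustrative Examples}\label{sec:exm}
The following examples explain the two places where our statements depart from
the printed ones in \cite{farzin} other than by strengthening them. Neither is
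used in the proofs above.

\subsection{The Offline Error Terms Must Be Added}\label{sec:product}
Let $n=2$, with $f(S)=1$ if $|S|=1$ and $f(S)=0$ otherwise. Then
$f^L(x)=|x(1)-x(2)|$. Take $x_0=0$, $N=t=1$ and $\mu=h^{-2}$. The point $x_1$ is
the projection of $-h|u(1)-u(2)|u$. As $h\to\infty$, it converges almost surely
to a uniformly random vertex of the square, so the left-hand side of
\eqref{eq:off} tends to $\frac14$. If the last two terms of \eqref{eq:theirs}
were multiplied, the bound would tend to $0$.

\subsection{Unrestricted Change Between Evaluations}\label{sec:drift}
Let $n=t=1$, $f_k(S)=-|S|$ and $f_{k^+}=0$. The minimiser of $f^L_k(x)=-x$ is
always $1$, so the static and dynamic regrets agree and $P_N=0$. With
\eqref{eq:online}, $x_{k+1}$ is the projection of
\[
  x_k+hx_ku/\mu+hu^2 .
\]
Take $\mu\le h/(2+8h)$, which is allowed because \cite{farzin} bounds $\mu$ only
from above. If $x_k\ge\frac12$ and $u\in[-2,-1]$, then $x_{k+1}=0$. Put
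$\rho=\Pr(-2\le u\le-1)>0$ and $a_k=\Pr(x_k<\frac12)$. Then
$a_{k+1}\ge\rho(1-a_k)$, so $a_k+a_{k+1}\ge\rho$ and
\[
  E[R_N]=\sum_{k=0}^NE[1-x_k]\ge\frac12\sum_{k=0}^Na_k\ge\frac{\rho N}{4}.
\]
The regret is therefore linear in $N$. Under the literal reading of
Remark~\ref{rem:batch}, the same holds with $\rho^2$ in place of $\rho$.

\section{Conclusions and Future Work}\label{sec:conc}
We proved the convergence theorem of \cite{farzin} by averaging one secant
inequality, without a smoothed function or a gradient identity. The same
argument covers spherical directions and, under a bound on the change between
evaluations, static and dynamic regret. Since \eqref{eq:pointwise} holds for each
sampled direction, it would be interesting to see whether it also shortens
high-probability analyses, or extends to directions whose law is only
approximately rotation invariant.

\end{document}
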